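# Jump Detection Below The Blurring Extent: Minimax Rates Under Arbitrarily Location-Dependent Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the jump location curves of a regression surface can be estimated from blurred and noisy observations on an $n\times n$ grid. The point spread function is unknown, has extent at most $\rho_n$, and may change arbitrarily from pixel to pixel. The bound of Kang and Qiu (2014) is of larger order than both $\rho_n$ and $(\log n/n)^{1/4}$, and it excludes the border and the singular points. We assume that the surface is Lipschitz off its jump curves, and that these curves have smoothness $\beta\ge2$, meet each other and the border transversally, and carry jumps bounded away from zero. Suppose also that the point spread function is centrally symmetric and gives mass at least of order $(t/\rho_n)^\alpha$, $\alpha\ge1$, to each central band of half-width $t$. Then the minimax Hausdorff rate for the whole jump set, junctions included, is
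$$\frac1n+\rho_n^{1+1/\alpha}+\Big(\frac{\rho_n^{2\alpha}\log n}{n^2}\Big)^{\beta/(2\alpha\beta+\beta+1)} .$$
Every circularly symmetric blur has $\alpha=1$. Without the two conditions on the point spread function, the rate is $\rho_n+1/n$. The upper bounds hold for any i.i.d. noise and the lower bounds for Gaussian noise. Given a regularity constant, a window radius and an upper bound on $\beta$, one detector attains all these rates. We make no claim about its computational cost.

**Key Words:** Adaptation; Edge detection; Hausdorff distance; Junctions; Minimax rate; Point spread function; Sign test.

## 1 Introduction

Outlines of objects in an image appear as jumps of its intensity surface. Recorded images are noisy, and they are also blurred, for instance by defocus, motion or turbulence. The blur is seldom known, and it often differs from one place to another. It spreads a jump over a band whose width is the blurring extent. This paper asks whether the jump can be located much more precisely than that width when no relation at all is assumed between the blurs at neighboring pixels.

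Most theory for jump detection concerns unblurred data. See Korostelev and Tsybakov (1993), Qiu (2002), Garlipp and Müller (2007), Hall, Qiu and Rau (2008), Bengs, Eulert and Holzmann (2019), and Kim and Ohn (2026). Rates under a known convolution were obtained by Goldenshluger, Tsybakov and Zeevi (2006) for change points and by Goldenshluger and Zeevi (2006) for convex boundaries. Sarkar and Baichoo (2026) recover the straight arms of a junction from a point cloud under an unknown, location-invariant Gaussian mixture blur.

The closest work is Kang and Qiu (2014), which allows an unknown, location-dependent point spread function (psf) of extent $\rho_n$. Their Theorem 3.1 gives an almost sure Hausdorff error $O(h_n)$ for four kernel detectors, under finite noise variance and the conditions
$$\rho_n/h_n\to0,\qquad \log n/(nh_n^4)\to0. \tag{1}$$
Neighborhoods of the border and of the singular points of the curves are removed before the error is measured.

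In this paper, we find the minimax rate for surfaces whose jump curves have bounded curvature, meet transversally and carry nonvanishing jumps. For an arbitrary psf of extent $\rho_n$, the rate is $\rho_n+1/n$. For a symmetric psf with some mass near its center, the rate is $o(\rho_n)$ as soon as $\rho_n\to0$ and $n\rho_n\to\infty$, however wildly the psf varies. These rates hold at corners, junctions and the border, and need no moment of the noise. Our detector does not need to know $\rho_n$.

The reason can be described informally. A symmetric psf centered on one side of a straight edge has at least half of its mass on that side. So the blurred surface crosses the level halfway between the two sides at the edge, whichever psf acts at each pixel. We test on which side of that level a thin strip of pixels lies. Near a junction the rule fails, but each arm can be extrapolated across the affected zone with no loss in rate.

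Several ingredients are borrowed. The half-level rule is folklore in image measurement, and the displacement of curved edges by blur was analyzed by Verbeek and van Vliet (1994). The exponent in our stochastic term is the one familiar from level set estimation (Tsybakov 1997), although here the level is unknown and varies along the curve. Choosing the simplest model that passes a multiscale family of tests follows Davies and Kovac (2001), and multiscale sign tests appear in Dümbgen and Johns (2004). Strips around polynomial pieces are used by Arias-Castro, Efros and Levi (2010). Reading a junction from its arms, away from its blurred center, is also the idea of Sarkar and Baichoo (2026).

Section 2 describes the detector and Section 3 states its properties. Section 4 gives examples, and Section 5 concludes. The proofs are in the supplementary material that follows.

## 2 Proposed Jump Detector

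Subsection 2.1 sets out the model, Subsection 2.2 defines the tests, and Subsection 2.3 combines them into a detector. Three inputs are fixed throughout: a constant $L\ge2$, an integer $m\ge2$, and a window radius $a\in(0,1]$.

### 2.1 Model and regular windows

Let $\Omega=[0,1]^2$ and $z_{ij}=(i/n,j/n)$, with $n\ge4$. We observe
$$Z_{ij}=G\{f\}(z_{ij})+\varepsilon_{ij},\qquad G\{f\}(z)=\int f(z-u)\,g(du;z),\qquad 1\le i,j\le n. \tag{2}$$
Here $f:\mathbb R^2\to[-L,L]$ is Borel, each $g(\cdot;z)$ is a probability measure, and the errors are i.i.d. The jump set $S$ is the closure of the set of discontinuities of $f$ in the interior of $\Omega$. Put $T=S\cup\partial\Omega$, and let $V$ be the set of points of $T$ near which $T$ is not a single $C^1$ arc. We write $B(z,t)$ for an open disc and $d_E$ for Euclidean distance.

Let $\beta\in[2,m]$ and $k=\lceil\beta\rceil-1$. A *$\beta$-curve* is a set $\{y=\gamma(x)\}$ or $\{x=\gamma(y)\}$, where $\gamma:\mathbb R\to\mathbb R$ satisfies
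$$|\gamma'|\le2,\qquad |\gamma^{(l)}|\le L\ \ (2\le l\le k),\qquad |\gamma^{(k)}(x)-\gamma^{(k)}(x')|\le L|x-x'|^{\beta-k}.$$
A *ray* is the closed part of such a curve on one side of one of its points, called its origin. A *$\beta$-star* is the empty set, or a $\beta$-curve, or a finite union of rays with a common origin $v$, the *vertex*, such that:

(i) $d_E(p,\Gamma')\ge|p-v|/L$ whenever $p$ lies on one ray and $\Gamma'$ is another ray;

(ii) some two rays have tangent lines at $v$ that make an angle of at least $1/L$.

Let $\alpha\in[1,\infty]$ and $\rho\in[0,1]$. A window $Q=B(z,a)$ is *$(\alpha,\beta,\rho)$-regular* for $(f,g)$ if the following hold.

**(A1)** In $Q$, the set $T$ coincides with a $\beta$-star.

**(A2)** $f$ is $L$-Lipschitz on each segment in $Q\cap\Omega$ that avoids $T$. At each point of $S\cap Q$ other than the vertex, the two one-sided limits of $f$ differ by at least $1/L$, and the value of $f$ lies between them.

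**(A3)** For each $z'\in Q$, $g(\cdot;z')$ is supported in $\{|u|\le\rho\}$. If $\alpha<\infty$, it is also invariant under $u\mapsto-u$, and
$$g(\{u:|e\cdot u|\le t\};z')\ge L^{-1}(t/\rho)^\alpha\quad\text{for all unit vectors } e \text{ and } 0<t\le\rho. \tag{3}$$

Condition (A2) permits roof edges. Condition (A3) does not link the psfs at different points, and for $\alpha=\infty$ it restricts only their support. In a regular window, $S$ can meet $\partial\Omega$ only at the vertex, because near any other point the star is a single arc.

Define
$$r_n(\alpha,\beta,\rho)=\max\Big\{\frac1n,\ \rho^{1+1/\alpha},\ \Big(\frac{\rho^{2\alpha}\log n}{n^2}\Big)^{\beta/(2\alpha\beta+\beta+1)}\Big\}, \tag{4}$$
with $r_n(\infty,\beta,\rho)=\max\{1/n,\rho\}$.

### 2.2 Sign tests along strips

A *strip* $P$ is specified by:

- a range of columns $i_1\le i\le i_2$;
- a polynomial $\pi(i)=\sum_{l<m}a_l(i-i_1)^l$, with $a_l\in n^{-m}\mathbb Z$ and $|a_l|\le n$;
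- an integer width $w\in[1,n]$;
- four integer offsets $o_1,\dots,o_4\in[-n,n]$, any two of which differ by at least $w$.

For each column $i$ in the range and each $e\in\{0,\dots,w-1\}$, the strip contains the *quadruple* of pixels in column $i$ with rows $j_k=\lfloor\pi(i)\rfloor+e+o_k$, $k=1,\dots,4$. All these pixels must belong to the grid. We also admit the strips obtained by exchanging rows and columns. The $N=N(P)$ quadruples of a strip are disjoint.

For an array $Y$ and a quadruple, let
$$D(Y)=Y_{ij_1}+Y_{ij_2}-Y_{ij_3}-Y_{ij_4}.$$
Exchanging $(o_1,o_2)$ with $(o_3,o_4)$ reverses the sign of $D$. Whatever the error law, $D(\varepsilon)$ is symmetrically distributed.

A *test* is a pair $(P,\tau)$ with $\tau\in n^{-1}\mathbb Z$ and $|\tau|\le n$. Let $\mathcal T$ be the set of tests. Its size is at most a power of $n$ that depends only on $m$. A test is called a *finding* if
$$\#\{\text{quadruples of }P:\ D(Z)>\tau\}>N/2+\sqrt{N\log(n|\mathcal T|)}.$$

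### 2.3 The detector

Fix a finite set $\mathcal Z\subset\Omega$ such that every point of $\Omega$ is within $a/8$ of it. For each $z\in\mathcal Z$, with $Q=B(z,a)$, proceed as follows.

- A *candidate* is a tuple $(\tilde f,\tilde g,\tilde\alpha,\tilde\beta,\tilde\rho)$ such that $Q$ is $(\tilde\alpha,\tilde\beta,\tilde\rho)$-regular for $(\tilde f,\tilde g)$. Let $\tilde\mu$ be its array of blurred values at the design points.
- The candidate is *compatible* if there is no finding $(P,\tau)$, with $P$ inside $Q$, such that $D(\tilde\mu)\le\tau$ on every quadruple of $P$.
- Select a compatible candidate whose value of $r_n(\tilde\alpha,\tilde\beta,\tilde\rho)$ is at most twice the infimum over all compatible candidates. Report the part of its jump set in $B(z,a/2)$, and its vertex if that lies in $B(z,a/2)$. If no candidate is compatible, report nothing.

Let $\widehat S_n$ and $\widehat V_n$ be the unions of the reported jump sets and vertices. We make the selection a function of the set of findings. That set has finitely many possible values, so the detector is measurable.

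## 3 Statistical Properties

For $A\subset\Omega$, define
$$d_A(S_1,S_2)=\max\Big\{\sup_{p\in S_1\cap A}d_E(p,S_2),\ \sup_{p\in S_2\cap A}d_E(p,S_1)\Big\},$$
where an empty supremum is $0$. For subsets of $\Omega$, $d_\Omega$ is the Hausdorff distance $d_H$.

**Theorem 3.1.** *In model (2), let $\sigma$ be any number with $P(|\varepsilon_{11}|\le\sigma)\ge1/2$. There is a constant $C=C(L,m,\sigma)$ such that, for every $f$ and $g$, the following holds with probability at least $1-n^{-2}$.*

*Let $\alpha\in[1,\infty]$, $\beta\in[2,m]$ and $\rho\in[0,1]$ be such that $r_n=r_n(\alpha,\beta,\rho)$ satisfies $Cr_n^{1/\beta}\le a$. Let $A\subset\Omega$ be such that each window $B(z,a)$ with $z\in\mathcal Z$ and $d_E(z,A)\le a/2$ is $(\alpha,\beta,\rho)$-regular. Then*
$$d_A(\widehat S_n,S)\le Cr_n\qquad\text{and}\qquad d_A(\widehat V_n,V)\le Cr_n .$$

*In particular, if $\rho_n\to0$ and all windows are $(\alpha,\beta,\rho_n)$-regular, then*
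$$d_H(\widehat S_n,S)=O\big(r_n(\alpha,\beta,\rho_n)\big),\quad a.s.$$

Let $\mathcal C(\alpha,\beta,\rho)$ be the class of pairs $(f,g)$ for which every window $B(z,a)$, $z\in\Omega$, is $(\alpha,\beta,\rho)$-regular. The next result shows that the rate is exact on this class, including the logarithm.

**Theorem 3.2.** *Let $a\le1/8$, $\alpha\in[1,\infty]$, $\beta\in[2,m]$, and $\varepsilon_{ij}\sim N(0,\sigma^2)$ with $\sigma>0$. There are $c>0$ and $n_0$, depending only on $\alpha,\beta,\sigma$, such that for all $n\ge n_0$ and $\rho\in[0,1]$,*
$$\inf_{\widehat S}\ \sup_{(f,g)\in\mathcal C(\alpha,\beta,\rho)}P\big\{d_H(\widehat S,S)\ge c\,r_n(\alpha,\beta,\rho)\big\}\ge\tfrac14 .$$
*The infimum is over all estimators.*

Since $r_n\le\max\{\rho_n,1/n\}$, the bound in Theorem 3.1 is $o(h_n)$ for every bandwidth allowed by (1). This covers every psf considered by Kang and Qiu (2014), through the case $\alpha=\infty$. If $\alpha<\infty$, $\rho_n\to0$ and $n\rho_n\to\infty$, each term of (4) is $o(\rho_n)$. The psfs used to prove Theorem 3.2 are symmetric even when $\alpha=\infty$, so symmetry without a condition such as (3) does not give this gain.

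The three terms in (4) have different causes. The first comes from the grid. The second arises because a Lipschitz change of the surface within the blurred band can shift the half level. The third is the cost of noise. An adversarial psf can hide a displacement $\delta$ of the curve everywhere except in a band of width $O(\delta)$, where the signal has size $(\delta/\rho)^\alpha$.

Our geometric assumptions are stronger than those of Kang and Qiu (2014) in one respect: the curves must have bounded curvature. Cusps and points of zero jump size may be present, but the windows that contain them are not regular. Theorem 3.1 then applies to the rest of the image.

## 4 Examples

**Surfaces.** Suppose $T$ consists of finitely many $C^\beta$ arcs that meet only at endpoints and in distinct directions. Suppose each meeting point is a true corner, a junction of three or more arcs, or a $C^\beta$ joint. Let $f$ be Lipschitz on each piece, with jumps bounded away from zero. Then (A1) and (A2) hold in all windows, for small $a$ and large $L$, with any admissible convention for $f$ on $S$.

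**Point spread functions.** Let $U\sim g(\cdot;z)$ with $|U|\le\rho$. Suppose $U$ is a linear image of a rotation-invariant vector. Then $e\cdot U$ is a mixture of variables $R\cos\phi$, with $R\le\rho$ and $\phi$ uniform. Hence
$$P(|e\cdot U|\le t)\ge\frac2\pi\arcsin\frac t\rho\ge\frac{2t}{\pi\rho},$$
and (3) holds with $\alpha=1$. This covers defocus, truncated Gaussian and ring-shaped blur, and the conical psf in the simulations of Kang and Qiu (2014). Uniform motion blur also has $\alpha=1$, because $e\cdot U$ is uniform on a symmetric interval. The profile, size and orientation may differ at every pixel. Larger values of $\alpha$ describe psfs that split into two lobes.

**Rates.** For $\alpha=1$ and $\beta=2$, the three regimes are as follows.

| Blurring extent | Minimax rate |
|---|---|
| $\rho_n\le n^{-3/4}(\log n)^{-1/2}$ | $1/n$ |
| $n^{-3/4}(\log n)^{-1/2}\le\rho_n\le n^{-2/5}(\log n)^{1/5}$ | $(\rho_n^2\log n/n^2)^{2/7}$ |
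| $\rho_n\ge n^{-2/5}(\log n)^{1/5}$ | $\rho_n^2$ |

Thus a blur spanning almost $n^{1/4}$ pixels still permits an error of a bounded number of pixels. For $\rho_n=n^{-1/2}$ the rate is $n^{-6/7}(\log n)^{2/7}$, while (1) requires $h_n\gg(\log n/n)^{1/4}$.

## 5 Conclusions

We have determined the minimax Hausdorff rate for transversal networks of smooth jump curves under an unknown and arbitrarily location-dependent blur. Symmetry of the psf, together with mass near its center, is enough to locate the curves and their junctions far more precisely than the blurring extent.

Three limitations remain. The selection step ranges over an infinite-dimensional class, and we have not given an efficient algorithm for it. The inputs $L$, $m$ and $a$ must be supplied. Finally, the lower bounds use degenerate, location-dependent psfs of motion type, so smaller classes of psfs may admit faster rates.

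## Supplementary Materials

Below, $\mu$ is the array $G\{f\}(z_{ij})$. Unless stated otherwise, the constants $c$, $c_i$, $K$ and those in $O(\cdot)$ depend only on $L$ and $m$.

### A.1 The tests

**Lemma A.1.** *There is $C_*=C_*(m,\sigma)$ such that, with probability at least $1-n^{-2}$, every test $(P,\tau)$ has the following two properties.*

*(a) If $D(\mu)\le\tau$ on all quadruples of $P$, the test is not a finding.*

*(b) If $D(\mu)\ge\tau+t$ on all quadruples of $P$, where $0<t\le1$ and $Nt^2\ge C_*\log n$, the test is a finding.*

*Proof.* Let $X$ count the quadruples with $D(Z)>\tau$. It is a sum of $N$ independent indicators. By Hoeffding's inequality and a union bound,
$$|X-EX|\le\sqrt{N\log(n|\mathcal T|)}$$
for all tests, with probability at least $1-n^{-2}$.

Write $D(\varepsilon)=\xi-\xi'$, where $\xi$ and $\xi'$ are independent copies of $\varepsilon_{11}+\varepsilon_{12}$. In case (a), symmetry gives $EX\le N/2$, and the claim follows.

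For (b), note that $P(|\xi|\le2\sigma)\ge1/4$. Cover $[-2\sigma,2\sigma]$ by at most $(4\sigma+1)/t$ disjoint half-open intervals of length $t$. By the Cauchy–Schwarz inequality, $\xi$ and $\xi'$ fall in the same interval with probability at least $t/\{16(4\sigma+1)\}$. Therefore
$$P(\xi-\xi'>-t)=\tfrac12+\tfrac12P(|\xi-\xi'|<t)\ge\tfrac12+\frac{t}{32(4\sigma+1)}.$$
Since $\log(n|\mathcal T|)=O(\log n)$, part (b) holds for large $C_*$. ∎

### A.2 Separating two candidates

Consider two candidates in $Q=B(z,a)$, and mark the second by tildes. Let $r$ be the larger of their two rates (4). For a large constant $C_0$, put
$$b=\min(\beta,\tilde\beta),\quad\bar\rho=\max(\rho,\tilde\rho),\quad\delta=C_0r,\quad\ell=\delta^{1/b},\quad h=\bar\rho+\delta .$$
In this subsection and the next, $C_0$ is sufficiently large and $\ell/a$ is sufficiently small, both in terms of $L$ and $m$. No implied constant depends on $C_0$.

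All curves of both stars satisfy the bounds for $b$-curves, with $2L$ in place of $L$. Also
$$\bar\rho^2\le r,\qquad\delta\le\ell^2,\qquad h\le(C_0^{-1/2}+\ell)\ell,\qquad n\ge\ell^{-2}.$$
So $h/\ell$ is small and $n\ell$ is large.

Let $\eta=1$ if $\delta\ge5\rho$, which is always so when $\alpha=\infty$. Otherwise let $\eta=(\delta/5\rho)^\alpha$. Define $\tilde\eta$ likewise, and put $\theta=\max(\eta,\tilde\eta)$. Then
$$\theta\ge\min(1,C_0h/30),\qquad n^2\delta\ell\,\theta^2\ge C_0\log n. \tag{5}$$

For the first inequality, we may assume $\delta<5\bar\rho$, so that $h<6\bar\rho$. The candidate with extent $\bar\rho$, and exponent $\alpha$ say, gives $\theta\ge(C_0/5)(r/\bar\rho)^\alpha\ge C_0\bar\rho/5$ by (4).

For the second, use the candidate with smoothness $b$, say the first. If $\eta=1$, the left side is at least $n^2\delta^{3/2}\ge C_0\sqrt n\ge C_0\log n$. Otherwise it is at least $C_0n^2r^{1+1/b}(r/\rho)^{2\alpha}$, which is at least $C_0\log n$ by (4).

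**Lemma A.2.** *There are $K$ and $c>0$ with the following property. Suppose $p\in S\cap B(z,3a/4)$ is at distance at least $\ell$ from the vertices of both stars, and $d_E(p,\tilde T)>K\delta$. Then some strip $P$ inside $Q$ satisfies*
$$\min_PD(\mu)-\max_PD(\tilde\mu)\ge c\theta,\qquad N\theta^2\ge cC_0\log n .$$

*Proof.* **Step 1: an interval on which the curves stay apart.** Exchanging coordinates if necessary, let $p=(x_0,\gamma(x_0))$ lie on the curve $y=\gamma(x)$ of the first star. Put $F(x,y)=y-\gamma(x)$.

By (i), there is $c_1$ such that $T$ coincides with this curve in $B_0=B(p,c_1\ell)$, and $\tilde T$ either misses $B_0$ or coincides there with one curve $\{\tilde F=0\}$. Here $\tilde F$ is $y-\tilde\gamma(x)$ or $x-\tilde\gamma(y)$. Since $S$ meets $\partial\Omega$ only at a vertex, we may choose $c_1$ so that $B_0$ is interior to $\Omega$. Both $F$ and $\tilde F$ have gradients of norm in $[1,\sqrt5]$, and these gradients are $L$-Lipschitz.

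Let $I$ be the interval of length $c_1\ell/4$ centered at $x_0$. All points used below are within $O(h)$ of the graph of $\gamma$ over $I$, so they lie in $B_0$.

If $\tilde T$ misses $B_0$, put $M=\infty$ and $I'=I$. Otherwise let
$$u(x)=\tilde F(x,\gamma(x)),\qquad M=\max_I|u|\ge|u(x_0)|>K\delta .$$
By the chain rule and Taylor's theorem, $u$ is within $O(\ell^b)=O(\delta)$ of a polynomial of degree less than $m$ on $I$. Choose $K\ge34$ so large that this error is at most $M/8$.

Markov's inequality states that a polynomial $q$ of degree at most $m$ satisfies $\max_I|q'|\le2m^2|I|^{-1}\max_I|q|$. It yields an interval $I'\subset I$ of length $|I|/(9m^2)$, containing a maximizer of $|u|$, on which $u$ has one sign and $|u|\ge M/2$.

**Step 2: the strip.** Shorten $I'$ to a length $c_2\ell$ such that the Taylor polynomials of $\gamma$ of degree $\lceil b\rceil-1$ have error at most $\delta/2$ on it. Use the columns $i$ with $i/n\in I'$, and take $w=\lfloor n\delta\rfloor$.

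Round the coefficients of the Taylor polynomial of $i\mapsto n\gamma(i/n)$ at the first column to $n^{-m}\mathbb Z$. This gives an admissible $\pi$ with $|\lfloor\pi(i)\rfloor-n\gamma(i/n)|\le n\delta$. Hence each pixel with offset $o$ satisfies
$$-\delta\le F-o/n\le2\delta .$$
Moreover $N\ge cn^2\delta\ell$, so (5) gives the bound on $N\theta^2$. It remains to choose the offsets.

**Step 3: the half-level property.** For $x\in I'$, let $f^\pm$ be the limits of $f$ at $(x,\gamma(x))$ from the sides $\pm F>0$, and let $J=f^+-f^-$. Two points on the same side can be joined, within that side, by a polygonal path whose length is comparable to their distance. So by (A2), $J$ is continuous in $x$ and has one sign, with $|J|\ge1/L$. Also $f=f^\pm+O(h)$ on the two sides, within distance $O(h)$ of $(x,\gamma(x))$.

Thus, for a point $z'$ of this column with $F(z')=O(h)$ and $U\sim g(\cdot;z')$,
$$G\{f\}(z')=f^-+J\kappa(z')+O(h), \tag{6}$$
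where
$$P\{F(z'-U)>0\}\le\kappa(z')\le P\{F(z'-U)\ge0\}.$$
We have $\kappa=1$ if $F(z')>3\rho$, and $\kappa=0$ if $F(z')<-3\rho$. We claim that
$$\pm F(z')\ge\delta\quad\Longrightarrow\quad\pm\big(\kappa(z')-\tfrac12\big)\ge\eta/(2L). \tag{7}$$

This is immediate if $\delta\ge5\rho$. Otherwise $\alpha<\infty$. Take the upper sign, and let $e$ be the direction of $\nabla F(z')$. If $e\cdot U\le\delta/5$, then
$$F(z'-U)\ge\delta-\delta/\sqrt5-L\rho^2/2>0,$$
because $\rho^2\le\delta/C_0$. By symmetry and (3),
$$P(e\cdot U\le\delta/5)=\tfrac12+\tfrac12P(|e\cdot U|\le\delta/5)\ge\tfrac12+\eta/(2L).$$
The lower sign is treated in the same way.

**Step 4: the offsets.** We may reverse the sign of $D$, so it suffices to separate $D(\mu)$ from $D(\tilde\mu)$ in either order.

*Case 1: $M\ge60h$.* Take the offsets $(H,H+w,H+2w,-H)$ with $H=\lceil6nh\rceil$. The first three pixels of each quadruple have $F\ge5h$, the fourth has $F\le-4h$, and all have $|F|\le11h$. By (6), $D(\mu)=J+O(h)$.

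Since $|\partial_y\tilde F|\le2$, the vertical segment through the quadruple and the $\bar\rho$-discs around its pixels avoid $\tilde T$. Hence $D(\tilde\mu)=O(h)$, and the separation is at least $1/(2L)$.

*Case 2: $M<60h$.* Since $u'$ is $O(1)$-Lipschitz, $u'=O(h/\ell+\ell)$ on $I$, which is small. If $\tilde F=x-\tilde\gamma(y)$, then $u'=1-(\tilde\gamma'\circ\gamma)\gamma'$ and $|\gamma'|\le2$, so $|\tilde\gamma'|\ge1/3$ throughout $B_0$. Thus, for either form of $\tilde F$, we can replace $\tilde F$ by $-\tilde F$ if necessary and assume
$$1/3\le\partial_y\tilde F\le2\quad\text{on }B_0 .$$

The second curve then crosses each column within $180h$ of the first. Step 3 applies to it, with a jump $\tilde J$ of constant sign and with $\tilde\eta$ in place of $\eta$. Put $H=\lceil200nh\rceil$. Pixels with offsets $H$, $H+w$ or $H+2w$ have $F,\tilde F\ge6h$. Pixels with offset $-H$ have $F,\tilde F\le-6h$.

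Suppose $J$ and $\tilde J$ have opposite signs. Take the offsets $(H,H+w,H+2w,-H)$. Then $D(\mu)=J+O(h)$ and $D(\tilde\mu)=\tilde J+O(h)$, so the separation is at least $1/L$.

Suppose they have the same sign $s_0$. Let $s$ be the sign of $-u$ on $I'$, and take
$$o_1=s\lceil4n\delta\rceil,\qquad o_2=o_1+sw,\qquad o_3=H,\qquad o_4=-H .$$
The first two pixels of each quadruple satisfy
$$2\delta\le sF\le8\delta,\qquad s\tilde F\le-K\delta/2+16\delta\le-\delta .$$
That is, they lie between the two curves. By (6) and (7),
$$s_0s\,D(\mu)\ge\eta/L^2-O(h),\qquad s_0s\,D(\tilde\mu)\le-\tilde\eta/L^2+O(h).$$
By the first inequality in (5), the separation is at least $\theta/(2L^2)$ when $C_0$ is large and $h$ is small. ∎

### A.3 Extrapolation to the vertices

**Lemma A.3.** *Suppose that every point of either star that lies in $B(z,3a/4)$, at distance at least $\ell$ from the vertices of both stars, is within $K\delta$ of the other star. Then:*

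*(a) if one star has a vertex in $B(z,11a/16)$, the other has a vertex within $O(\delta)$ of it;*

*(b) every point of either star in $B(z,5a/8)$ is within $O(\delta)$ of the other star.*

*Proof.* A *branch* of a star is one of its rays, or the star itself if it is a single curve. Each branch $\Gamma$ lies on a full curve $\Lambda$.

**Matching a branch.** Let $q\in\Gamma\cap B(z,11a/16)$. Choose coordinates so that $\Lambda=\{y=\gamma(x)\}$ and $\Gamma$ contains the part $x\ge x_q$, where $x_q$ is the abscissa of $q$. Consider the three arcs over
$$[x_q+10k\ell,\ x_q+(10k+1)\ell],\qquad k=1,2,3 .$$
A vertex is within $2\ell$ of at most one of them. So one of them, the *test arc*, is at distance at least $2\ell$ from both vertices.

Each point of the test arc is within $K\delta$ of the other star. By (i), no such point is within $K\delta$ of two branches. By connectedness, one branch $\tilde\Gamma\subset\tilde\Lambda=\{\tilde F=0\}$ serves for the whole arc.

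The function $u(x)=\tilde F(x,\gamma(x))$ is therefore $O(\delta)$ on an interval of length $\ell$. On any interval of length $O(\ell)$ containing that one, $u$ is within $O(\delta)$ of a polynomial of degree less than $m$. By equivalence of norms on such polynomials, $u=O(\delta)$ on the larger interval. There $u'=O(\delta/\ell+\ell)=O(\ell)$ as well.

It follows that $q$ is within $O(\delta)$ of $\tilde\Lambda$, and that, within distance $O(\ell)$ of $q$, the tangent lines of $\Lambda$ and $\tilde\Lambda$ differ by angles $O(\ell)$. The same construction applies with the two stars exchanged.

**Proof of (a).** Let $\tilde v$ be the given vertex. Match, from $q=\tilde v$, the two rays provided by (ii). We obtain branches $\Gamma_1,\Gamma_2$ of the other star, each containing a point within $O(\ell)$ of $\tilde v$. Their curves $\Lambda_1,\Lambda_2$ pass within $O(\delta)$ of $\tilde v$, and their tangent lines there make an angle of at least $1/L-O(\ell)$.

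So $\Gamma_1\ne\Gamma_2$, and that star has a vertex $v$. By (i), $|v-\tilde v|=O(\ell)$. Draw the chords from $v$ to the points of $\Lambda_1$ and $\Lambda_2$ nearest to $\tilde v$. Unless one of them is degenerate, they lie on lines making an angle of at least $1/(2L)$. Their far ends are $O(\delta)$ apart, so in either case both have length $O(\delta)$. Hence $|v-\tilde v|=O(\delta)$.

**Proof of (b).** Match the branch $\Gamma$ containing the given point $p$, from $q=p$. Let $\tilde p\in\tilde\Lambda$ be within $O(\delta)$ of $p$. If $\tilde p\in\tilde\Gamma$, we are done.

Otherwise the origin $\tilde v$ of $\tilde\Gamma$ lies on $\tilde\Lambda$ between $\tilde p$ and the points near the test arc. So $|\tilde v-p|=O(\ell)$. By (a), $\Gamma$ is a ray whose origin $v$ satisfies $|v-\tilde v|=O(\delta)$.

The abscissa is monotone along this part of $\tilde\Lambda$, since that curve is almost parallel to $\Lambda$. Therefore
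$$x_v\le x_p\le x_{\tilde p}+O(\delta)\le x_{\tilde v}+O(\delta)\le x_v+O(\delta).$$
Thus $|p-v|=O(\delta)$, and $p$ is within $O(\delta)$ of $\tilde v$. ∎

### A.4 Proof of Theorem 3.1

Work on the event of Lemma A.1, and fix a regular window $Q=B(z,a)$. By part (a) of that lemma, the truth is a compatible candidate. So a candidate is selected, and its rate is at most $2r_n$.

Apply Subsections A.2 and A.3 to the truth and the selected candidate, with $C_0=C_0(L,m,\sigma)$ large. Then
$$\delta\le2C_0r_n,\qquad\ell\le\delta^{1/\beta}\le2C_0r_n^{1/\beta}.$$
Hence $\ell/a$ is as small as required once $C$ is large.

Suppose the hypothesis of Lemma A.3 fails at some point. That point is not on $\partial\Omega$, which is common to $T$ and $\tilde T$. So Lemma A.2 applies, possibly with the two candidates exchanged, in which case we reverse the sign of $D$. We obtain a strip with
$$\min_PD(\mu)-\max_PD(\tilde\mu)\ge c\theta,\qquad N\theta^2\ge cC_0\log n.$$
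Since $N\le n^2$, we have $1/n\le c\theta/2$ for large $C_0$.

Let $\tau$ be $\max_PD(\tilde\mu)$ rounded up to $n^{-1}\mathbb Z$. Then $|\tau|\le4L+1\le n$, and $D(\mu)\ge\tau+c\theta/2$ on $P$. By Lemma A.1(b), $(P,\tau)$ is a finding when $C_0$ is large. This contradicts the compatibility of the selected candidate.

So Lemma A.3 applies. Let $K'\delta$ be the bound in its part (b). We now pass from $T$ to $S$. Take $p\in S\cap B(z,a/2)$.

- If $d_E(p,\partial\Omega)>K'\delta$, then $d_E(p,\tilde S)\le K'\delta$.
- Otherwise, by (i), $p$ is within $LK'\delta$ of the vertex. Follow a ray of $S$ containing $p$ to the point at distance $2LK'\delta$ from the vertex. By (i) again, this point is farther than $K'\delta$ from $\partial\Omega$, so it is within $K'\delta$ of $\tilde S$.

In both cases $d_E(p,\tilde S)=O(\delta)$. The same argument applies with $S$ and $\tilde S$ exchanged.

A point of $\widehat S_n\cap A$ was reported by a window whose center is within $a/2$ of it. That window is regular, so the point is within $Cr_n$ of $S$. A point of $S\cap A$ is within $a/8$ of the center of a regular window. It is within $O(\delta)\le a/8$ of the jump set selected there, and hence within $Cr_n$ of $\widehat S_n$.

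The claim for vertices follows in the same way from Lemma A.3(a). The almost sure statement follows from the Borel–Cantelli lemma. ∎

### A.5 Proof of Theorem 3.2

It suffices to prove the bound separately for each of the three terms in (4).

Every jump set below is a single, nearly horizontal curve close to mid-height, and it is exactly horizontal for $x\notin[1/3,2/3]$. The jump size is $1$. Since $a\le1/8$ and $L\ge2$, conditions (A1) and (A2) hold in every window.

Let $W$ be a symmetric variable with $P(|W|\le t)=t^\alpha$ for $0\le t\le1$. For $\alpha=\infty$, let $W=\pm1$. Its distribution function satisfies
$$\Psi(t)=\tfrac12+\tfrac12\operatorname{sign}(t)|t|^\alpha\qquad(|t|<1).$$
For $0\le R\le\rho$, let $g_R$ be the law of $(0,RW)$. Every mixture of such laws satisfies (A3). Write $e=y-1/2$.

**The term $1/n$.** Use no blur. Take unit steps across the lines $y=(j+1/4)/n$ and $y=(j+3/4)/n$, with $j=\lfloor n/2\rfloor$. The data have the same law in the two cases, and the jump sets are $1/(2n)$ apart. So, for one of them, any estimator errs by at least $1/(4n)$ with probability at least $1/2$.

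**The term $\rho^{1+1/\alpha}$.** Let $\rho>0$ and $\delta=(\rho/8)(\rho/4)^{1/\alpha}$, so that $\rho^{1+1/\alpha}/32\le\delta\le\rho/8$. Put
$$\varphi(e)=(\rho/4-|e|/2)_+,\qquad f_0=1\{e>0\},\qquad f_1=1\{e>\delta\}+\varphi(e).$$
Let $G_\rho$ denote blurring by $g_\rho$. By mixing $g_0$ and $g_\rho$, the blurred value of $f_k$ at a given point can be made any number in the interval $A_k$ with endpoints $f_k$ and $G_\rho f_k$. We check that $A_0$ and $A_1$ always intersect.

- If $|e|\ge\rho/2$, then $f_0=f_1$.
- If $\delta<e<\rho/2$, then $f_1\ge1$ and $G_\rho f_1\le\Psi(1/2)+1/4\le1$. So $f_0=1\in A_1$.
- If $-\rho/2<e\le0$, then $f_0=0$ and $G_\rho f_0\ge1/4$. So $f_1=\varphi\in A_0$.
- If $0<e\le\delta$, then $A_0=[\Psi(e/\rho),1]$ and $G_\rho f_1=\Psi((e-\delta)/\rho)+G_\rho\varphi\le3/4$. Moreover
$$\Psi(e/\rho)-\Psi((e-\delta)/\rho)\le\tfrac12(\delta/\rho)^\alpha=\tfrac\rho8P(|W|\le\tfrac18)\le G_\rho\varphi .$$
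So $G_\rho f_1\in A_0$.

Thus the psfs can be chosen, point by point, so that the two models have the same means. Their jump sets are $\delta$ apart, and the bound follows as before.

**The third term.** We may assume $\alpha<\infty$. Let $\delta$ be $c_0$ times the third term in (4), where $c_0\in(0,1)$ is a small constant. We may assume $\delta\ge1/n$, since otherwise the first bound suffices.

Fix a smooth function $\chi\ge0$, supported in $(0,1)$, with maximum $1$. Put $\ell=C_\chi\delta^{1/\beta}$ and $M=\lfloor1/(3\ell)\rfloor$, and define
$$e_\nu(x)=\delta\,\chi\big((x-1/3)/\ell-\nu\big),\qquad\nu=0,\dots,M-1 .$$
For a large constant $C_\chi\ge1$ depending only on $\beta$, the graphs $e=e_\nu(x)$ are $\beta$-curves.

The null model has $f=1\{e>0\}$ and psf $g_{\rho/2}$ everywhere. Its mean is $\Psi(2e/\rho)$. Model $\nu$ has $f=1\{e>e_\nu(x)\}$ and psf $g_R$, where
$$R=\frac\rho2\cdot\frac{e-e_\nu(x)}{e}\quad\text{if }e\notin(-\delta,2\delta),\qquad R=\frac\rho2\quad\text{otherwise}.$$
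Then $R\in[\rho/4,\rho]$, and the mean of model $\nu$ is $\Psi((e-e_\nu(x))/R)$.

This equals the null mean unless $e_\nu(x)>0$ and $-\delta<e<2\delta$. There are at most $8n^2\delta\ell$ such design points, and at each the means differ by at most $(4\delta/\rho)^\alpha$. These sets of design points are disjoint for different $\nu$.

Hence the chi-square divergence of the uniform mixture of the $M$ models from the null model is at most
$$M^{-1}\exp\big\{8\sigma^{-2}n^2\delta\ell\,(4\delta/\rho)^{2\alpha}\big\}\le M^{-1}n^{C'c_0},$$
where $C'=C'(\alpha,\beta,\sigma)$. Since $\rho\le1$, we have $M\ge n^{c'}$ for some $c'=c'(\alpha,\beta)>0$ and all large $n$. For small $c_0$ the divergence is therefore at most $1$, and the total variation distance is at most $1/2$.

Each alternative jump set is at Hausdorff distance at least $\delta$ from the null jump set $S_0$. Consider the test that rejects when $d_H(\widehat S,S_0)\ge\delta/2$. Its error probabilities under the null model and under the mixture sum to at least $1/2$. So in at least one of the models, $d_H(\widehat S,S)\ge\delta/2$ with probability at least $1/4$. ∎
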